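# Substitution Forces Compositionality, Up to Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

Substitution-driven concept learning (Dan et al., 2021) assumes that replacing one concept in an utterance changes only that concept's subprogram in the parser's output. Compositional parsers have this property. We ask the converse: is a parser with this property compositional? With two concepts per slot, it can be far from compositional. With three or more, we show that there is exactly one exception: the parser may *add* concepts that are numerals. We then prove a robust version, assuming that any numerals are written with unary constructors. If substitution fails in $\delta$ slots of a random utterance on average, then the parser agrees with a single template on all but an $O(\delta)$ fraction of utterances. The constant is independent of the number $K$ of slots, the lexicon, and the program sizes. The bound is optimal up to that constant, and the template can be recovered from $K+1$ parser calls.

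## 1 Introduction

A learner that understands utterances compositionally can reuse a new concept in contexts where it has never seen it. Dan et al. (2021) obtain this behavior from a neural semantic parser. Their algorithm, SDCL, substitutes known concepts for a novel one and compares the resulting programs. This yields a *sketch*, a program with one hole, which the novel concept is then made to fill.

They justify this step by compositionality. The step itself, however, tests something weaker. It varies one slot at a time, and it allows a different sketch, with a differently placed hole, in every context. Their generalization bound concerns a grammar-based recognizer and does not address this step. We therefore ask what the success of sketch synthesis implies about a black-box parser. This paper contributes the following:

- We characterize the parsers for which sketch synthesis always succeeds, given at least three concepts per slot. They fill a fixed template with concepts and with sums of concepts (Theorem 1).
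- We prove that a parser for which it usually succeeds is close to a template, with an optimal linear bound, when numerals are unary (Theorem 2).
- We show that two concepts per slot do not suffice, and that approximate success permits one further operation, subtracting a constant from a sum.

**Example.** Write numbers as $\mathsf 0,\mathsf s[\mathsf 0],\mathsf s^2[\mathsf 0],\dots$, and parse *a more than b* as $\mathsf s^{a+b}[\mathsf 0]$. Varying $a$ gives the sketch $\mathsf s^b[??]$, and varying $b$ gives $\mathsf s^a[??]$. Sketch synthesis thus always succeeds. Yet no program with two holes produces these outputs, since exchanging $a$ and $b$ leaves the output unchanged. Theorem 1 says that every failure of compositionality is of this kind.

## 2 Related Work

**Compositionality.** Without restrictions on the composition operations, compositionality is vacuous (Zadrozny, 1994). Hupkes et al. (2020) test substitutivity empirically using synonyms, and Andreas (2019) measures the distance to a fitted compositional model. Akyürek and Andreas (2022) derive symmetries of the data from compositionality. We go in the opposite direction, from local tests to global structure.

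**Polynomial functions on trees.** The closest exact results are affine completeness theorems. They state that congruence-preserving functions on free monoids (Cégielski et al., 2016) and on binary trees (Arnold et al., 2020) are polynomials. These functions are defined on the whole algebra. Our arguments may range over just three trees each, and it is on such restricted domains that addition appears.

**Property testing.** Direct product and direct sum tests have soundness independent of the dimension (Dinur and Steurer, 2014; Dinur and Golubev, 2019; Westover et al., 2024). They change many coordinates at once, and the way the coordinates combine is known in advance. Sketch synthesis is an axis-parallel line test in which this combination is unknown. Classical analyses of line tests need an alphabet that grows with the dimension (Babai et al., 1991), whereas ours has size three.

We borrow induction over hyperplanes from Bhattacharyya et al. (2010). Our reconstruction resembles the local views of Dinur and Golubev (2019), and the cancellation rule in Appendix A.4 adapts that of Misra and Gries (1982). The threshold of three is reminiscent of Arrow's theorem and its robust form (Kalai, 2002).

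## 3 Substitutable Parsers

### 3.1 Problem Formulation

A *program* is a finite tree over a ranked set of constructors, and $|t|$ is its number of nodes. A *sketch* is a tree with exactly one hole. We write $P[t]$ for the result of filling the hole, and $PQ$ for the composition of sketches. Sketches form a free monoid, whose *letters* are the sketches with the hole directly below the root. We accordingly treat sketches as words. A nonempty sketch is *primitive* if it is not a proper power, and $p^\omega$ denotes $ppp\cdots$.

The *position* of a node is the sequence of (constructor, child index) pairs leading to it from the root. Two positions are *comparable* if one is a prefix of the other.

Fix an utterance frame with $K$ slots. Each concept is represented by a fixed program, with which we identify it. Slot $j$ then ranges over a set $H_j$ of programs, its *lexicon*. A *parser* is any map $f$ from $X=H_1\times\dots\times H_K$ to programs.

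A *$j$-line* is a subset of $X$ obtained by fixing all slots except $j$. It is *good* if some sketch $P$ satisfies $f(x)=P[x_j]$ along it, and *bad* otherwise. The parser is *substitutable* if every line is good.

A set of at least three programs is a set of *numerals with step $p$* if $p$ is primitive and the set is contained in $\{p^a[t]:a\ge0\}$ for some $t$. Steps, and the sketches of good lines, are unique (Appendix A.1).

### 3.2 Templates

A *template* consists of a partition of the slots into blocks and a tree with one hole per block. The hole of a singleton block $\{j\}$ is filled with $x_j$. The hole of a larger block $J$ is filled with a *sum*.

A sum is specified by a nonempty sketch $p$, a program $t$, sketches $w_j$ for $j\in J$, and an integer *shift* $n$. If $w_j[x_j]=p^{a_j}[t]$ for all $j\in J$ and $n+\sum_j a_j\ge0$, its value is

$$p^{\,n+\sum_{j\in J}a_j}[t].$$

Otherwise the template is undefined at $x$. Templates without sums are the compositional parsers.

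### 3.3 Characterization

Two slots can interact in only two ways.

**Lemma 1.** *Let $|H|\ge3$ and $y\ne y'$. Suppose that $P[x]=Q_x[y]$ and $P'[x]=Q_x[y']$ for all $x\in H$. Then one of the following holds.*

*(a) There is a tree $T$ with two holes such that $P=T[??,y]$, $P'=T[??,y']$, and $Q_x=T[x,??]$ for all $x$.*

*(b) $H$ is a set of numerals with some step $p$, and one of $P,P'$ is the other followed by a positive power of $p$. The hole of each $Q_x$ is comparable with the holes of $P$ and $P'$. For $x\neq x'$, one of $Q_x,Q_{x'}$ is the other followed by a nonempty word in the letters of $p$.*

The proof is in Appendix A.2.

**Theorem 1.** *Suppose that $|H_j|\ge3$ for all $j$. A parser is substitutable if and only if it is given by an everywhere defined template whose shifts are all zero. In particular, if no lexicon is a set of numerals, every substitutable parser is compositional.*

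The proof is in Appendix A.3. The lexicons may be infinite here, so whole phrases can serve as concepts.

## 4 Generalization Bounds

### 4.1 Problem Formulation

From now on the lexicons are finite and $X$ carries the uniform distribution. The *defect* of $f$ is

$$\delta=\sum_{j=1}^K\mathbb P_x[\text{the $j$-line through $x$ is bad}].$$

This is the expected number of slots in which sketch synthesis fails. Estimating it requires no labeled utterances.

A lexicon is *tame* if, whenever three of its members are numerals, their step uses only unary constructors. This covers successor numerals and iterated negation. It also covers every lexicon in which no concept is a subprogram of another. Throughout this section, all lexicons are tame.

### 4.2 Extrapolating from One Utterance

Assume for now that $|H_j|=3$ for all $j$. Call slot $j$ *numeric* if $H_j$ is a set of numerals, and let $p_j$ be its step.

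Every program is uniquely $\sigma(t)[b]$, where its *stem* $\sigma(t)$ is a word of unary letters and its *body* $b$ has a root that is not unary. We regard stems as elements of the free group on the unary letters. The members of a numeric lexicon share a body.

Let $z$ be a point all of whose lines are good, with sketches $P_j$.

- For non-numeric $j$, let $\pi_j$ be the position of the hole of $P_j$.
- For numeric $j$, let $V_j$ be the longest unary suffix of $P_j$, let $\pi_j$ be the position where it begins, and put $\gamma_j=V_jp_jV_j^{-1}$.

We call $z$ *coherent* if, whenever $j\ne k$ and $\pi_j,\pi_k$ are comparable, both slots are numeric, $\pi_j=\pi_k$, and $\gamma_j=\gamma_k$. Slots with the same $\pi_j$ then form a block.

For coherent $z$, define $M_z(x)$ by editing $f(z)$. For non-numeric $j$, put $x_j$ at $\pi_j$. For a numeric block $J$ with common values $\pi$ and $\gamma$, write $\sigma(x_j)=p_j^{a_j}\sigma(z_j)$ with $a_j\in\mathbb Z$. Then multiply the stem of the subtree at $\pi$ on the left by $\gamma^{\sum_{j\in J}a_j}$. If the reduced product contains an inverse letter, $M_z(x)$ is undefined.

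### 4.3 Theoretical Analysis

**Small disagreement.** A parser can depart from $M_z$ along a good line, by putting the hole in another place. Such lines cost no defect, and addition allows arbitrarily many of them to meet at a point. The next lemma controls them. A *plane* is obtained by fixing all slots but two.

**Lemma 2.** *Let $X$ be a product of three-element sets, and let $S\subseteq X$. Suppose each line is labeled right, wrong, or bad. Call right and wrong lines good, and define $\delta$ from the bad lines as above. Assume the following.*

1. *Some function $\phi$ on $X$ is constant outside $S$, constant on each right line, and injective on each wrong line.*
2. *If three parallel lines of a plane are good, and so are two lines crossing them, then those two have the same label, and the number of right lines among the three is not $2$.*
3. *Each right line lies inside $S$ or outside $S$.*

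*Call a point perfect if it is outside $S$ and all its lines are right. If $S$ has measure at most $1/4$, then the imperfect points have measure at most $360\delta$.*

The proof is in Appendix A.4.

**Lemma 3.** *Let $z$ be coherent, and let $S$ be the set where $M_z$ is undefined or differs from $f$. Label a good $j$-line right if its hole is at $\pi_j$, or if $j$ is numeric and its hole is below $\pi_j$. Label the other good lines wrong. Then conditions 1–3 hold. Moreover, every perfect point $x$ is coherent and satisfies $M_x=M_z$.*

The proof is in Appendix A.5.

**Arbitrary disagreement.** Induction on $K$ removes the assumption that $S$ is small.

**Lemma 4.** *If $|H_j|=3$ for all $j$ and $\delta\le1/40000$, then there is a coherent point for which the imperfect points have measure at most $360\delta$.*

The proof is in Appendix A.6.

**Main result.** We now allow any lexicon sizes $|H_j|\ge3$. Draw $z\in X$ uniformly, and draw each $z'_j$ uniformly from $H_j\setminus\{z_j\}$. The *probe* consists of $z$ and the $K$ utterances obtained by replacing one $z_j$ with $z'_j$.

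**Theorem 2.** *From the probe and the values of $f$ on it, one can construct a template $M$ such that, for an independent uniform $y\in X$,*

$$\mathbb P[M(y)\text{ is undefined or }M(y)\ne f(y)]\le40000\,\delta.$$

*In particular, some template agrees with $f$ outside a set of measure $40000\,\delta$.*

Combined with a small defect, a single labeled probe therefore certifies accuracy.

**Corollary 1.** *Suppose that the true semantics $f^*$ is substitutable. Let $\rho$ be the probability that $f=f^*$ on the probe. Then $\rho\cdot\mathbb P_y[f(y)\ne f^*(y)]\le40000\,\delta$.*

Both proofs are in Appendix A.7. We have not optimized the constant.

## 5 Sharpness

**Three concepts are necessary.** Let every lexicon consist of two leaves $\mathsf a,\mathsf b$. Let $f(x)$ be a $K$-ary node whose children are $x_1,\dots,x_K$ in sorted order. Then $\delta=0$. Since $|\mathsf a|=|\mathsf b|$, a sum can be defined for at most one concept in each of its slots, so every template is injective on its domain. As $f$ takes $K+1$ values, it agrees with any template on at most $K+1$ of the $2^K$ utterances.

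**Shifts are necessary.** Let $x_j=\mathsf s^{a_j}[\mathsf 0]$ with $a_j\in\{0,1,2\}$, and let $f(x)=\mathsf s^{\max(0,\sum a_j-1)}[\mathsf 0]$. Only the lines through the origin are bad, so $\delta=K3^{1-K}$. Away from the origin, $|f(x)|-\sum a_j=0$. For a substitutable parser this quantity is a positive constant. Thus $f$ has exponentially small defect, but agrees with each substitutable parser on at most one utterance.

**The linear bound is optimal.** Let $H_1=\{\mathsf 0,\mathsf s[\mathsf 0],\mathsf s^2[\mathsf 0]\}$. Let $H_2$ consist of $q-1$ successor numerals and a new leaf $\mathsf e$. Put $f(\mathsf s^a[\mathsf 0],y)=\mathsf s^a[y]$. Only the line $y=\mathsf e$ is bad, so $\delta=1/q$. On that line, $f$ never contains $\mathsf 0$. A template can avoid $\mathsf 0$ only if slot 1 belongs to a sum whose exponent is zero, which happens at no more than one point of the line. Every template therefore has error at least $2\delta/3$.

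## 6 Conclusion

With three concepts per slot, the local check performed by SDCL forces a parser to be compositional up to addition. For tame lexicons this conclusion is stable, with error linear in the defect. Theorem 1 allows arbitrary numerals, but we have not proved Theorem 2 for steps with branching constructors, such as lists of a repeated element. Sketches that copy their argument are outside the scope of both theorems.

## A Proofs

### A.1 Preliminaries

Call $P$ a *common sketch* of $u$ and $u'$ if $u=P[a]$ and $u'=P[a']$ for some $a,a'$.

**(F1)** *If $u\ne u'$, their common sketches are the prefixes of a longest one.*

A nonempty common sketch forces $u$ and $u'$ to have the same root and to differ in exactly one child. This determines its first letter, and we continue by induction.

Consequently, a sketch is determined by its values at two distinct programs: two candidates are prefix-comparable and have the same size. Steps are unique for the same reason. If $t,p^a[t],p^b[t]$ are the three smallest members of a set of numerals, then $p^a$ is the common sketch of the last two of a prescribed size, and $p$ is its primitive root.

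**(F2)** *If $R$ is nonempty, every common sketch of $u$ and $R[u]$ is a prefix of $R^\omega$.*

Let $u=e[a]$ and $R[u]=e[a']$ for a letter $e$, and write $R=e'R_1$ with $e'$ a letter. If $e$ and $e'$ had their holes in different children, then $R_1[u]$ would be a child of $u$. So $e=e'$ and $a'=R_1e[a]$. Continue by induction with $R_1e$ in place of $R$.

**(F3)** *If $R,R'$ are rotations of each other and $R[u]=R'[u]$, then $R=R'$.*

Otherwise, cancel their common prefix to get $eW[u]=e'W'[u]$ with letters $e\ne e'$. The holes of $e$ and $e'$ are in different children, so $W'[u]$ is a proper subtree of $e$. But $eW$ and $e'W'$ have the same multiset of letters, so $e$ occurs in $W'$. This is impossible by size.

### A.2 Proof of Lemma 1

Write $y=W[u]$ and $y'=W[u']$, where $W$ is their longest common sketch. Then $Q_xW$ is the longest common sketch of $P[x]$ and $P'[x]$. Write $P=UA$ and $P'=UA'$, where $U$ is their longest common prefix. By (F1), $Q_xW=UB_x$ for some $B_x$, and

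$$A[x]=B_x[u],\qquad A'[x]=B_x[u'].$$

**Case 1: $A$ and $A'$ are nonempty.** Write $A=eA_1$ and $A'=e'A_1'$, where the letters $e\ne e'$ have their holes in children $i$ and $i'$. At most one $B_x$ is empty. So there are two values $x_1,x_2$ at which $A[x]$ and $A'[x]$ have the same root and differ in exactly one child.

Suppose that $i\ne i'$. The $i$-th children agree for at most one $x$, and the same holds for the $i'$-th children. We may therefore assume that the former agree only at $x_1$ and the latter only at $x_2$. At $x_1$ the difference is in child $i'$, so $u$ is a subtree of the $i'$-th child of $e$. At a third value $x$, both children differ. Then $B_x$ is empty, and $u=A[x]$ properly contains that child, a contradiction.

Thus $i=i'$, and $e,e'$ differ in exactly one other child. The $i$-th children agree at $x_1$ and $x_2$, so $A_1=A_1'$. Hence the hole of $Q_xW$ has a position independent of $x$ and incomparable with the hole of $P$. The hole of $Q_x$ is a fixed prefix of that position. It is not at or above the hole of $P$, because the subtree $y$ there does not depend on $x$. This gives (a).

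**Case 2: one of $A,A'$ is empty.** By symmetry let $A$ be empty. Then $A'=R$ is nonempty, since $y\neq y'$. By (F2), $B_x$ is a prefix of $R^\omega$. So $RB_x=B_xR_x$ for a rotation $R_x$ of $R$, and $R_x[u]=u'$. By (F3), $R_x$ does not depend on $x$.

Write $R=p^m$ with $p$ primitive. Since the rotations $R_x$ coincide, $B_x=p^{a(x)}r$ for a fixed prefix $r$ of $p$. Therefore $x=p^{a(x)}[r[u]]$ and $P'=Pp^m$. All of $P$, $P'$, and the $Q_x$ are prefixes of $Up^\omega$, which gives the comparability claim. Counting letters in $Q_xW=Up^{a(x)}r$ gives the last claim of (b). □

### A.3 Proof of Theorem 1

A sum with shift zero equals $p^{\sum_{k\ne j}a_k}w_j[x_j]$ for each of its slots $j$. So the templates in the statement are substitutable.

Conversely, let $f$ be substitutable. Choose each $z_j\in H_j$ of minimum size, and let $P_j$ be the sketches at $z$. Suppose that $P_k=P_jw$ with $k\ne j$. Apply Lemma 1 with $H=H_j$, $y=z_k$, and any other $y'=x_k\in H_k$. The holes are comparable, so (b) holds. Hence $H_j\subseteq\{p_j^a[z_j]:a\geq 0\}$, where $p_j$ is its step. Since $|x_k|\ge|z_k|$, we have $P'=P_jp_j^m$ with $m>0$. Evaluating at $z_j$ and canceling $P_j$ gives

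$$w[x_k]=p_j^m[z_j].\tag{1}$$

For $x_k=z_k$, the same equation holds with $m=0$.

Group the slots according to the topmost hole at or above their own. For each group of at least two slots, choose $j$ with the topmost hole. By (1), the group defines an everywhere defined sum with $p=p_j$, $t=z_j$, and shift zero. Cutting $f(z)$ at the topmost holes now gives a substitutable template that agrees with $f$ on all lines through $z$.

It remains to show that the sketches at one point determine a substitutable parser. When slot $k$ changes, the $k$-sketch stays the same. Each other sketch is determined by Lemma 1: by (a) if the two holes are incomparable, and by (b) and the change in size otherwise. Every point is reached in at most $K$ such changes. □

### A.4 Proof of Lemma 2

**A cancellation process.** Initially all points are *live*. A line is *active* if $\phi$ is not constant on its live points, and *intact* if all three of its points are live.

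To *process* direction $j$, choose one uniformly random ordering of its three coordinate values. On every active $j$-line, kill the first live point with each value of $\phi$. Each live point of an active line dies with probability at least $1/2$. If the live points of an active line have distinct values, they all die.

Let $\nu(\ell)=0$ if the line $\ell$ is intact. Otherwise let $\nu(\ell)$ be the number of values of $\phi$ on its live points. Thus $\nu\le2$, and killing points can increase $\nu$ only on an intact line. The *weight* of $\ell$ is $\nu(\ell)$, plus $24$ for each live point if $\ell$ is bad.

Consider a plane, with any set of live points, and call its lines rows and columns. Let $\Delta_c$ be the expected change in the total weight of the columns if the rows are processed. Define $\Delta_r$ symmetrically, starting from the same state. We claim that

$$\Delta_c+\Delta_r\le0.\tag{2}$$

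**Case 1: an active line crosses a bad line at a live point.** The extra weight of the bad line drops by at least $12$ in expectation. The six values of $\nu$ rise by at most $12$ in total.

In the remaining cases, *every line that crosses an active line at a live point is good*. Extra weights never increase, so it suffices to consider $\nu$.

**Case 2: one direction has no active line.** Say that no column is active, so $\Delta_r=0$. Each column has a single value on its live points. Describe each row by its set $L\subseteq\{1,2,3\}$ of live columns. The total $\nu$ of the columns is half the sum of the three pairwise Hamming distances between these sets.

For a fixed ordering, processing applies the same map to all three sets. It suffices to show that this map does not increase Hamming distance. Compare $L$ with $L'=L\cup\{c\}$.

- If neither is active, both are unchanged.
- If only $L'$ is active, its image is $L$ minus one point.
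- If both are active, the image of $L$ is empty and that of $L'$ has at most one point.

The images are always at distance at most one, so $\Delta_c\le0$.

**Case 3: both directions have active lines, and no active line is intact.** By symmetry it suffices to show that $\Delta_c\le0$. This is clear unless some column, say column 1, is intact. That column is inactive, so $\phi$ is constant on it and it gains at most $1$. Take an active row. Its two live points lie in column 1 and, say, column 2. So column 2 is good and column 3 is not intact.

If column 2 is wrong, it is not intact, since it would then be active. It loses a live point, so its $\nu$ drops by at least $1$, and $\Delta_c\le0$.

If column 2 is right, the active column is column 3, and its live points lie in the other two rows. Those rows are good. They are wrong, because columns 1 and 2 carry distinct constant values. Both have live points in columns 1 and 3. Processing the rows therefore kills the whole plane, and again $\Delta_c\le0$.

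**Case 4: both directions have active lines, and some active line is intact.** Say it is row 1. Then all columns are good. An active column has a live point in row 1 and in another row, say row 2. Both rows are good. Row 1 is wrong, so row 2 is wrong by condition 2.

First suppose that all columns are wrong. A live point of row 3 would lie on an active column, making row 3 good and hence wrong. So $\phi$ is injective on the live points of every line. After the rows are processed, the survivors are the points that were alone in their rows. The new total $\nu$ of the columns is at most the number of survivors, which is at most the old total $\nu$ of the rows. Adding the symmetric inequality gives (2).

Otherwise, some column is right. Since an active column is wrong, condition 2 shows that exactly one column, say column 1, is right, and that row 3 is bad. So row 3 has no live point in columns 2 and 3. We may assume that row 2 is live in column 2.

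- Suppose row 2 is also live in column 3. Processing the rows lowers $\nu$ by $2$ on each of columns 2 and 3, so $\Delta_c\le1-4=-3$. Processing the columns leaves at most one live point in each of rows 1 and 2 and does not affect row 3. So $\Delta_r\le2$.
- Suppose it is not. Processing the rows lowers $\nu$ by at least $1$ on each of columns 2 and 3, so $\Delta_c\le-1$. Processing the columns kills only the two points of column 2. Row 1 gains $2$ and row 2 loses $1$, so $\Delta_r\le1$.

This proves (2).

**Choosing the order.** Let $W_j$ be the current average weight of a $j$-line. Initially $\sum_jW_j=72\delta$. Average (2) over planes and sum over pairs of unprocessed directions. It follows that some unprocessed direction $j$, with some ordering, can be processed without increasing the sum of $W_k$ over the other unprocessed directions.

Repeat this choice, and renumber the directions in the order processed. Call a $j$-line *charged* if it has positive weight just before step $j$. Weights are nonnegative integers, so

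$$\sum_j\mathbb P[\text{a uniform $j$-line is charged}]\le72\delta.\tag{3}$$

**Bounding $S$.** Let $\mu$ be the measure of $S$. Let $S_j$ be the union of $S$ and the points dead after step $j$. Each processed active line loses at least two points with distinct values, and at most one of them is outside $S$. Hence $S_K$ has measure at most $2\mu$.

Just before step $j$, an uncharged $j$-line is either entirely dead, or intact and good. Afterwards it is either entirely dead, or intact and right. By condition 3, it lies inside $S_j$ or outside $S_j$.

Draw independent uniform points $x,y$, and walk from $x$ to $y$ by replacing coordinates $1,\dots,K$ in order. Step $j$ uses a uniform $j$-line. If $x\in S$ and no line used is charged, then the point after step $j$ lies in $S_j$, so $y\in S_K$. By (3),

$$\mu(1-2\mu)\le\mathbb P[x\in S,\ y\notin S_K]\le72\delta.$$

Since $\mu\le1/4$, this gives $\mu\le144\delta$.

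Finally, a point outside $S_K$ stays live throughout, so its uncharged lines are all right. The imperfect points thus have measure at most $2\mu+72\delta\le360\delta$. □

### A.5 Proof of Lemma 3

Write $M=M_z$. For numeric $j$, the position $\pi_j$ is empty or ends with a non-unary step.

**Condition 1.** Give $\phi(x)$ one component per block.

- For a non-numeric slot $j$, the component is a special symbol $\star$ if $f(x)$ has $x_j$ at $\pi_j$. Otherwise it is $x_j$.
- For a numeric block $J$ at $\pi$, the component is the integer $|u|-\sum_{j\in J}|x_j|$ if $f(x)$ has a subtree $u$ at $\pi$. Otherwise it is the tuple $(x_j)_{j\in J}$.

The exponent sum of $\gamma_j$ is the length of $p_j$, so $\phi=\phi(z)$ outside $S$. On a right $j$-line, the component of $j$'s block is constant. So are the other components, since their positions are incomparable with $\pi_j$.

On a wrong $j$-line, we show that the component of $j$'s block is injective.

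Let $j$ be non-numeric. If $\star$ occurred twice, the subtree at $\pi_j$ would vary along the line, so the hole would be comparable with $\pi_j$. Nested occurrences of the same program coincide, so the line would be right. Hence $\star$ occurs at most once, which gives injectivity.

Let $j$ be numeric. If the hole is incomparable with $\pi_j$, the subtree at $\pi_j$ is constant or always absent. Injectivity follows because the members of $H_j$ have distinct sizes. If the hole is strictly above $\pi_j$, the rest of $\pi_j$ contains a non-unary step. It is therefore a position of $x_j$ for at most one stem $\sigma(x_j)$. At the other points the component is the tuple, so it is again injective.

**Condition 2.** Apply Lemma 1, with $Q_x$ the sketches of the three parallel lines. In case (a), parallel sketches have the same hole position. In case (b), $p$ is unary by tameness. Appending unary letters to a sketch does not change the label of a line in a numeric direction, so $P$ and $P'$ have the same label. The $Q_x$ likewise have a common label if their slot is numeric. If it is not, their hole positions are distinct, so at most one is right.

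**Condition 3.** Let $x\notin S$ lie on a right $j$-line. If $j$ is non-numeric, then $f$ and $M$ change by the same substitution along the line.

Suppose that $j$ belongs to a numeric block $J$, with data $\pi$ and $\gamma$. Put $\sigma_0=V_j\sigma(z_j)$ and $A=\sum_{k\in J}a_k$. The subtree of $f(x)$ at $\pi$ has stem $\gamma^A\sigma_0$ and the same body as $x_j$. That body occurs only once in this subtree. Hence the part of the line's sketch below $\pi$ is a unary word $V'$ with $V'\sigma(x_j)=\gamma^A\sigma_0$. Since $V_j\sigma(x_j)=\gamma^{a_j}\sigma_0$, we obtain

$$V'=\gamma^{A-a_j}V_j.\tag{4}$$

At a point of the line with exponent $a_j'$, the stem of $f$ at $\pi$ is therefore $\gamma^{A-a_j+a_j'}\sigma_0$. So $M$ is defined and equals $f$ there.

**Perfect points.** By (4), $V'p_jV'^{-1}=\gamma$. A perfect point $x$ thus has the same $\pi_j$ and $\gamma_j$ as $z$, so it is coherent. Since $f(x)=M(x)$ and exponents add, $M_x=M$. □

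### A.6 Proof of Lemma 4

We use induction on $K$.

**Base case.** If $K\le3$, there are at most nine lines in each direction, so $\delta=0$. Choose $z$ as in Appendix A.3. Suppose that $\pi_j$ and $\pi_k$ are comparable. The paths from these positions to the holes are unary, so the holes are comparable too, say $P_k=P_jw$. By Lemma 1, applied in both directions, both slots are numeric.

Take $x_k=p_k^a[z_k]$ with $a>0$. By (1), $w$ is a common sketch of $z_j$ and $p_j^m[z_j]$, where $m>0$. By (F2), $w$ is unary, so $\pi_j=\pi_k$ and $V_k=V_jw$. Taking stems in (1) gives $\gamma_k^a=\gamma_j^m$. Neither $\gamma_j$ nor $\gamma_k$ is a proper power in the free group, so they are equal. Thus $z$ is coherent.

The lines through $z$ are right. By condition 2 all lines are right, and by condition 3 the set $S$ is empty.

**Inductive step.** Let $K\ge4$. For each $i\in\{1,2,3,4\}$, averaging gives a value $c_i$ such that $f$ has defect at most $\delta$ on the hyperplane $E_i=\{x:x_i=c_i\}$. By induction there is an extrapolation $M_i$ on $E_i$ whose imperfect points form at most a $360\delta$ fraction of $E_i$.

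The intersection of the four hyperplanes is a $1/27$ fraction of each, and $4\cdot27\cdot360\delta<1$. So it contains a point $z$ that is perfect for all four $M_i$. By Lemma 3, $z$ is coherent within each $E_i$, and its extrapolation there is $M_i$.

Every pair of slots is free in some $E_i$. Hence $z$ is coherent in $X$, and $M_z$ restricts to $M_i$ on $E_i$. The disagreement set of $M_z$ has measure at most

$$(2/3)^4+4\cdot\tfrac13\cdot360\delta<1/4.$$

Lemmas 2 and 3 complete the induction. □

### A.7 Proof of Theorem 2 and Corollary 1

**Restricting to triples.** Given $z,z',y$, choose independently for each $j$ a uniform triple $T_j\subseteq H_j$ containing $z_j$, $z_j'$, and $y_j$. Let $T=\prod_jT_j$. By symmetry the triples are uniform, and given $T$, each of $z$ and $y$ is uniform in $T$. The defect $\delta_T$ of $f$ on $T$ therefore satisfies $\mathbb E\,\delta_T\le\delta$.

Call the trial a *success* if $z$ is coherent in $T$ and $M_z(y)=f(y)$. If $\delta_T\le1/40000$, then by Lemmas 3 and 4 it suffices that $z$ and $y$ are both perfect. The conditional failure probability is then at most $720\delta_T$. Otherwise it is at most $1<40000\delta_T$. So the trial fails with probability at most $40000\delta$.

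**Constructing the template.** It remains to construct a template, using only the probe and its values, that equals $M_z$ on every $T$ in which $z$ is coherent. If the construction below is impossible, no such $T$ exists, and we output any template.

By (F1), the probe determines the sketches $P_j$. It thus determines the blocks, which are the classes of comparable holes. On a singleton block, $M_z$ simply puts $x_j$ in the hole of $P_j$, whether or not the slot is numeric.

In a larger block $J$, the step $p_j$ is the primitive positive word of which $\sigma(z_j')\sigma(z_j)^{-1}$ is a nonzero power. So $\pi$, $\gamma$, and the $V_j$ are also determined by the probe. Freely reducing $V_jp_jV_j^{-1}$ gives a word $UpU^{-1}$, where $p$ is a rotation of $p_j$ and $V_j=Uw_j$. The words $U$ and $p$ do not depend on $j$, because this is the reduced form of $\gamma$.

Write the subtree of $f(z)$ at $\pi$ as $Up^m[t]$ with $m$ maximal. Multiplying its stem by $\gamma^A$ gives $Up^{m+A}\sigma(t)$. The word $U$ does not end with the last letter of $p$, and $\sigma(t)$ does not begin with $p$. So the reduced product is free of inverse letters exactly when $m+A\ge0$. Changing slot $j$ alone shows that $w_j[x_j]=p^{m+a_j}[t]$ for $x_j\in T_j$. Below $U$, the block is therefore the sum with data $p,t,(w_j)$ and shift $(1-|J|)m$. This proves Theorem 2.

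**The corollary.** Since $f^*$ has defect zero, the construction applied to $f^*$ returns $f^*$ for every probe. Whenever $f=f^*$ on the probe, the construction applied to $f$ also returns $f^*$. As $y$ is independent of the probe, $\rho\cdot\mathbb P_y[f(y)\ne f^*(y)]$ is at most the probability bounded in Theorem 2. □
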